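\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\ind}{\mathbf 1}
\newcommand{\rd}{\mathrm d}
\newcommand{\ann}{\mathrm{ann}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pto}{\xrightarrow{\mathrm p}}

\begin{document}

\title{A quenched kinematic formula, and the Euler characteristic discrepancy in ReLU injectivity}
\author{Claude}
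\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Integral geometry gives the expected number of cones of a family that a random subspace meets.
We determine the typical number, on the exponential scale in proportional dimensions, for the family of all products of finitely many given convex cones.
The answer is a Parisi variational problem, in which the classical kinematic formula is one trial point.
This explains a discrepancy left open by Maillard, Bandeira, Belius, Dokmani\'c and Nakajima: the expected Euler characteristic places the injectivity threshold of a Gaussian ReLU layer at $8.34$, and replica symmetry breaking places it at $6.698$.
The two predictions are the annealed and quenched evaluations of one Euler integral.
We also obtain the quenched complexity of the local minima of the Gardner--Derrida perceptron at every energy above the ground state, and the typical face numbers of Gaussian cones. We prove that both fall exponentially below their means on explicit ranges.
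\end{abstract}

\tableofcontents

\section{Introduction}

How many cones of a large family does a random subspace meet?
Fix closed convex cones $K_a\subseteq\R^d$, indexed by a finite alphabet $\cA$, and weights $\pi_a>0$ of sum one.
A word $s\in\cA^m$ defines a cone $K_s=K_{s_1}\times\dots\times K_{s_m}$ of weight $\pi_s=\prod_\mu\pi_{s_\mu}$.
For a uniformly random $n$-dimensional subspace $V$ of $\R^{dm}$, we study
\begin{equation}\label{eq:Z}
\cZ_n=\sum_{s\in\cA^m}\pi_s\,\ind\{V\cap K_s\ne\{0\}\},\qquad n\to\infty,\quad m/n\to\alpha>1/d .
\end{equation}
Already for $d=1$, such sums count the chambers of a random hyperplane arrangement, the faces of a random cone, and the solvable subsystems of a random system of linear inequalities.
The kinematic formula \cite{SW08} evaluates $\E\cZ_n$. We find the typical value of $\cZ_n$, which can be exponentially smaller.

\subsection{Injectivity, random geometry and the perceptron}

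\paragraph{Notation --}
We realize $V$ as the range of a $dm\times n$ matrix $W$ of independent standard Gaussians, cut into $m$ blocks $W_\mu$ of $d$ rows.
The letter $g$ is a standard Gaussian vector, $\mu_n$ is the uniform law on the unit sphere $\Sph^{n-1}$, and $\mathsf h(u)=-u\log u-(1-u)\log(1-u)$.
The polar of a cone $K$ is $K^\circ$, and the projection onto $K$ is $\Pi_K$.
The half-lines $\R_\pm$ are closed.
We write $\pto$ for convergence in probability, and w.h.p.\ for ``with probability tending to one''.
We use without mention that any $n$ rows of $W$ are almost surely linearly independent.

\medskip\noindent
Let $d=1$. The energy of the Gardner--Derrida perceptron \cite{GD88} and its sublevel sets are
\[
E_W(x)=\#\{\mu:W_\mu\cdot x>0\},\qquad \cU_k=\{x\in\Sph^{n-1}:E_W(x)\le k\}.
\]
Almost surely, the layer $x\mapsto\mathrm{ReLU}(Wx)$ is injective exactly when $\cU_{n-1}$ is empty, that is, when $V$ misses a certain union of orthants \cite{PKL22,MBB23}.
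Clum, Paleka, Bandeira and Mixon replaced the probability that $\cU_{n-1}$ is non-empty by its expected Euler characteristic $\E\chi(\cU_{n-1})$. A non-rigorous asymptotic analysis led them to a threshold $\alpha\simeq8.34$ \cite{Pal21,Clu22}.
Maillard, Bandeira, Belius, Dokmani\'c and Nakajima \cite{MBB23} refuted this value, and obtained $\alpha\simeq6.698$ by the replica method.
They asked for an explanation of the disagreement between the two theories. Our starting point is that both computations concern a sum of the form \eqref{eq:Z}.

\subsection{Related work}

\paragraph{Expected counts --}
The expected numbers of chambers and faces go back to Wendel \cite{Wen62} and to Cover and Efron \cite{CE67}. Their behavior in proportional dimensions was studied in \cite{DT10,HS22}. See \cite{Kab26} for distributional results obtained by Gale duality.
Whether $V$ meets a single convex cone is decided by the statistical dimension of the cone \cite{ALMT14}.
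These results do not give the typical number of cones met when there are exponentially many cones and each is met with exponentially small probability.

\paragraph{The free energy of the perceptron --}
The Parisi formula for the spherical perceptron was proved in 2026, for bounded continuous potentials in \cite{Ope26} and for $E_W$ by Xie \cite{Xie26}. See \cite{CM26} for a related approach and further references.
Xie also proved the variational characterization of the injectivity threshold conjectured in \cite{MBB23}.
A free energy weights each chamber by its volume. The sum \eqref{eq:Z} counts an intersection however small it is, so it requires a different formula.

\paragraph{Counting in spin glasses --}
Chambers of perceptrons were counted with replicas in \cite{MO94,EW96}.
For smooth perceptron losses there are annealed and heuristic quenched Kac--Rice computations \cite{MBAB20,KD26}.
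The standard rigorous route to a quenched complexity is to show that it equals the annealed one \cite{Sub17}; see \cite{MW26} on the lack of results when the two differ.
The local minima of $E_W$ are those of a hyperplane arrangement, for which Clarkson \cite{Cla93} proved a worst-case upper bound.

\paragraph{Origin of the tools --}
Hazan and Jaakkola \cite{HJ12} bounded partition functions by randomly perturbed maxima, and Lemma~\ref{lem:gumbel} is a two-sided block version of their bound.
We need the perceptron formula for random potentials acting on several rows at once, so we prove it in Appendix~\ref{app:block}.
That proof adapts known methods. The lower bound uses the scheme of \cite{ASS03}, with restriction to a random subspace as in \cite{Xie26}. The upper bound uses Mourrat's contact points \cite{Mou21}. Both rest on Panchenko's theory of the Ghirlanda--Guerra identities \cite{Pan13}.
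Lemma~\ref{lem:minupper} is a variant of the sampling argument of Clarkson and Shor \cite{CS89}.

\subsection{Main results}

\subsubsection{The quenched kinematic formula}

Let $F:\R^b\to\R$ be continuous, with $-C(1+|z|^2)\le F(z)\le C$.
If $\gamma$ is the constant $c\ge0$ on an interval of length $v$, set
\[
\cT_\gamma F(h)=\frac1c\log\E\, e^{cF(h+\sqrt v\,g)},
\]
which is read as $\E F(h+\sqrt v g)$ when $c=0$.
For a step function $\gamma\ge0$ on an interval, compose these operators, applying the rightmost step first.
Thus $\cT_\gamma$ solves the Parisi equation $\partial_qf+\frac12(\Delta f+\gamma(q)|\nabla f|^2)=0$ backwards from the terminal value $F$.
Let $\Gamma$ be the set of non-decreasing step functions from $[0,1]$ to $[0,1]$. For $\kappa>0$, define
\begin{gather}
F_\kappa(h)=\log\sum_{a\in\cA}\pi_a\,e^{-\dist(h,K_a)^2/(2\kappa)},\qquad
\cH(\gamma,\kappa)=\frac12\int_0^1\frac{\rd q}{\kappa+\int_q^1\gamma},\nonumber\\
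\Phi(\alpha)=\inf_{\gamma\in\Gamma,\ \kappa>0}\big\{\alpha\,\cT_\gamma F_\kappa(0)+\cH(\gamma,\kappa)\big\}.\label{eq:Phi}
\end{gather}
The function $\Phi$ is concave and non-increasing, with values in $[-\infty,0]$.
Put $\alpha_c=\sup\{\alpha\ge0:\Phi(\alpha)>-\infty\}$. This number does not depend on the weights, and it is infinite when the cones cover $\R^d$.

\begin{theorem}[Quenched kinematic formula]\label{thm:main}
If $1/d<\alpha<\alpha_c$, then $\frac1n\log\cZ_n\pto\Phi(\alpha)$. If $\alpha>\max(\alpha_c,1/d)$, then $\cZ_n=0$ w.h.p.
\end{theorem}

We write $\Phi_\ann$ for the infimum \eqref{eq:Phi} restricted to $\gamma\equiv1$.
Section~\ref{sec:ann} expresses it through intrinsic volumes and identifies it with the bound given by the classical kinematic formula.

\subsubsection{The two predictions for injectivity}

Let $d=1$, $\alpha>2$ and $\beta>0$. Put $t=e^{-\beta}$ and $t_c=e^{-\beta_c}=1-2/\alpha$.
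We use two instances of \eqref{eq:Phi}, both with weights $(1-t,t)$:
\[
\Phi^+(\alpha,\beta)=\Phi(\alpha)\ \text{ for the cones }(\R_-,\R),\qquad
\Phi^-(\alpha,\beta)=(\alpha-1)\,\Phi\big(\tfrac{\alpha}{\alpha-1}\big)\ \text{ for }(\R_-,\{0\}).
\]
Their annealed versions are $\Phi^+_\ann=A\,\ind\{\beta>\beta_c\}$ and $\Phi^-_\ann=A\,\ind\{\beta<\beta_c\}$ (see Section~\ref{sec:sub}), where
\[
A=\alpha\mathsf h(1/\alpha)-\alpha\log2+\log(1-t)+(\alpha-1)\log(1+t).
\]
The integral of the Boltzmann weight $e^{-\beta E_W}$ against the Euler characteristic is
\[
\cX_n(\beta)=\sum_{k=0}^m e^{-\beta k}\big[\chi(\cU_k)-\chi(\cU_{k-1})\big].
\]
Finally, set
\[
f^\star(\alpha)=\sup_{\beta>0}\frac{-\Phi^+(\alpha,\beta)}\beta,\qquad
f_\ann(\alpha)=\sup_{\beta>0}\frac{-\Phi^+_\ann(\alpha,\beta)}\beta .
\]

\begin{theorem}[The Euler characteristic, quenched and annealed]\label{thm:euler}
Let $\alpha>2$.
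\begin{itemize}
\item[$(i)$] Almost surely $\cX_n(\beta)>0$. Moreover $\frac1n\log\cX_n(\beta)\pto\Phi^+$ and $\frac1n\log\E\cX_n(\beta)\to\Phi^+_\ann$. Both limits vanish for $\beta\le\beta_c$, and $\Phi^+<\Phi^+_\ann$ for every $\beta>\beta_c$.
\item[$(ii)$] $\frac1n\min_{\Sph^{n-1}}E_W\pto f^\star(\alpha)$.
\item[$(iii)$] Let $k/n\to e$ with $0<e<\alpha/2-\sqrt{\alpha-1}$. Then $\E\chi(\cU_k)>0$ for large $n$, and $\frac1n\log\E\chi(\cU_k)$ converges to a limit that has the sign of $e-f_\ann(\alpha)$.
\end{itemize}
\end{theorem}

By $(ii)$, the true threshold solves $f^\star(\alpha)=1$. The convergence of the minimum is due to \cite{Xie26}; its expression through the Euler integral is new.
Part $(iii)$ applies to $e=1$ once $\alpha>4+2\sqrt2$. It shows that $\E\chi(\cU_{n-1})$ passes from exponential growth to exponential decay at the solution of $f_\ann(\alpha)=1$, which is $\alpha\simeq8.34$.
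So the two predictions solve the same equation for the same functional. One optimizes over $\gamma$, and the other freezes $\gamma\equiv1$.
The Euler characteristics of the sublevel sets do contain the right threshold, and the error comes from averaging them over $W$.

\subsubsection{The quenched complexity of local minima}

A \emph{local minimum of energy $k$} is a connected component of $\cU_k$ that does not meet $\cU_{k-1}$.
Let $\mathcal N_n(e)$ be the number of local minima of energy at most $en$, and put
\[
\Sigma(e)=\inf_{\beta>0}\big\{\Phi^+(\alpha,\beta)+\Phi^-(\alpha,\beta)-\log(1-e^{-\beta})+\beta e\big\}.
\]

\begin{theorem}[Quenched complexity]\label{thm:minima}
Let $\alpha>2$. If $e<f^\star(\alpha)$, then $\mathcal N_n(e)=0$ w.h.p. If $e>f^\star(\alpha)$, then
\[
\tfrac1n\log\mathcal N_n(e)\pto\Sigma(e)>0 .
\]
For $0<e<(\alpha-1)/2$, the annealed complexity is
\[
\lim_{n\to\infty}\tfrac1n\log\E\mathcal N_n(e)=\Sigma_\ann(e):=\alpha\mathsf h(1/\alpha)-\alpha\log2+(\alpha-1)\mathsf h\big(\tfrac e{\alpha-1}\big).
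\]
On this range $\Sigma(e)<\Sigma_\ann(e)$, except at $e=\alpha/2-1$, where the two agree.
\end{theorem}

Taking $e>\alpha$ gives the total number of local minima.
Note that $\Sigma_\ann(1)$ vanishes at $\alpha\simeq8.81$, so the value $8.34$ is not the first-moment threshold for local minima either.
The decimal values in this paper are numerical evaluations, and no proof uses them.

\subsubsection{Additional counts}

For two cones in $\R$ with weights $(1-t,t)$, write $I_t(u)=\Phi(\alpha)-u\log t-(\alpha-u)\log(1-t)$.

\begin{corollary}[Linear regions and faces]\label{cor:faces}
\leavevmode
\begin{itemize}
\item[$(i)$] Let $\alpha>2$ and $e>f^\star(\alpha)$. The number $R_n$ of linear regions of the ReLU layer with at most $en$ active neurons satisfies $\frac1n\log R_n\pto\inf_{0<t<1/2}I_t(e)$, for the cones $(\R_-,\R_+)$.
\item[$(ii)$] Let $1<\alpha<2$ and $k/n\to u\in(0,1)$. The number $N_k$ of $k$-dimensional faces of the cone spanned by $W_1,\dots,W_m$ satisfies $\frac1n\log N_k\pto\inf_{0<t<1}I_t(u)$, for the cones $(\R_-,\{0\})$. For $u>2-\alpha$, this limit is strictly smaller than $\lim\frac1n\log\E N_k$.
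\end{itemize}
\end{corollary}

The value $2-\alpha$ is the weak threshold of Donoho and Tanner \cite{DT10}. Below it, almost every set of $k$ rows spans a face.

\subsection{Structure of the paper and open problems}

Section~\ref{sec:ann} studies the annealed trial point and relates the Euler integral to \eqref{eq:Z}.
Section~\ref{sec:rsb} derives Theorem~\ref{thm:main} from four auxiliary statements.
All remaining proofs are in the appendices.

\paragraph{Individual sublevel sets --}
We determine the typical value of the transform $\cX_n(\beta)$. We do not determine that of a single $\chi(\cU_k)$, which is subject to cancellations, nor the higher Betti numbers of $\cU_k$.

\paragraph{The optimal order parameter --}
We give a criterion for $\gamma\equiv1$ to be suboptimal, but we leave open how many steps the optimal $\gamma$ has.

\section{The annealed upper bound}\label{sec:ann}

\subsection{General properties of the functional}

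The following facts are checked on one step of $\gamma$ and then composed.
\begin{itemize}
\item[(T1)] $F\mapsto\cT_\gamma F(h)$ is monotone and convex, and commutes with adding constants. It is additive over functions of disjoint groups of coordinates. Also $\cT_\gamma(\beta F)=\beta\cT_{\beta\gamma}F$.
\item[(T2)] If $\gamma\le1$, then $\psi\mapsto\cT_\gamma[\log\psi](h)$ is concave. Indeed, power means of order $c\in[0,1]$ are monotone and concave.
\item[(T3)] For $\gamma$ defined on $[0,1]$ and $F(z)=-|z|^2/(2\kappa)$ on $\R^b$, we have $\cT_\gamma F(0)=-b\,\cH(\gamma,\kappa)$.
\end{itemize}
Together with Theorem~\ref{thm:main}, they give the regularity needed for Legendre transforms.

\begin{lemma}\label{lem:diff}
For two cones with weights $(1-t,t)$ and $1/d<\alpha<\alpha_c$, the map $t\mapsto\Phi(\alpha)$ is concave and differentiable on $(0,1)$.
\end{lemma}
\begin{proof}
By (T2) it is an infimum of concave functions. By Theorem~\ref{thm:main}, $\Phi-\alpha\log(1-t)$ is a limit of convex functions of $\log\frac t{1-t}$. These two facts order the one-sided derivatives in opposite ways.
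\end{proof}

\subsection{The annealed solution and its instability}

The conic Steiner formula \cite{MT14} states that $\dist(g,K)^2$ is a mixture of chi-square laws, in which the intrinsic volume $v_j(K)$ is the weight of $d-j$ degrees of freedom.
Setting $r=\sqrt{\kappa/(1+\kappa)}$, we obtain
\begin{equation}\label{eq:ann}
\Phi_\ann(\alpha)=\inf_{0<r<1}\Big\{\alpha\log\sum_{a}\sum_{j=0}^d\pi_a\,v_j(K_a)\,r^{d-j}-\log r\Big\}.
\end{equation}
Intrinsic volumes convolve under products. Hence \eqref{eq:ann} is the Chernoff bound for the tail of intrinsic volumes that appears in the kinematic formula for $\E\cZ_n$.

\begin{lemma}[Instability]\label{lem:strict}
If the infimum defining $\Phi_\ann$ is attained at some $\kappa\in(0,\infty)$, and $\E[g\,e^{F_\kappa(g)}]\ne0$, then $\Phi<\Phi_\ann$.
\end{lemma}
\begin{proof}
Replace $\gamma\equiv1$ by $\ind_{[\varepsilon,1]}$. Then $\cH$ changes by $O(\varepsilon^2)$.
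Let $f(\varepsilon,h)=\log\E e^{F_\kappa(h+\sqrt{1-\varepsilon}g)}$ and $X=f(\varepsilon,\sqrt\varepsilon g)$.
The term $\cT_\gamma F_\kappa(0)$ changes by $\E X-\log\E e^X=-\frac\varepsilon2|\nabla f(0,0)|^2+o(\varepsilon)$, and $\nabla f(0,0)$ is a positive multiple of $\E[g\,e^{F_\kappa(g)}]$.
\end{proof}

\subsection{Random subsystems and the Euler characteristic}\label{sec:sub}

Let $d=1$ and $\alpha>2$. For $S\subseteq[m]$ let $C_S=\{x:W_\mu\cdot x\le0\text{ for all }\mu\in S\}$, and call $S$ \emph{feasible} if $C_S\neq\{0\}$.
Draw $S$ by omitting each row independently with probability $t$.
Let $P(t)$ be the probability, given $W$, that $S$ is feasible, and let $Q(t)=1-P(t)$.

By definition, $P(t)$ is the sum \eqref{eq:Z} for the cones $(\R_-,\R)$.
A non-zero $x\in C_S$ has at most $n-1$ tight constraints, so it can be perturbed to satisfy all of $S$ strictly.
By Gordan's theorem, $S$ is therefore infeasible exactly when $V^\perp$ contains a unit vector $\lambda\ge0$ supported in $S$. We call such a vector a \emph{certificate}.
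Hence $Q(t)$ is the sum \eqref{eq:Z} for the subspace $V^\perp$ and the cones $(\R_-,\{0\})$.
Wendel's theorem \cite{Wen62} states that, for $S\ne\emptyset$,
\begin{equation}\label{eq:wendel}
\PP[C_S\ne\{0\}]=2^{1-|S|}\sum_{j\le n-1}\binom{|S|-1}j=2^{1-|S|}\sum_{j=n-1,n-3,\dots}\binom{|S|}j .
\end{equation}
In particular, at any ratio below $2$ a random subspace meets $\R_-^m$ w.h.p. By Theorem~\ref{thm:main}, the cones $(\R_-,\{0\})$ thus have $\alpha_c\ge2>\alpha/(\alpha-1)$, and
\begin{equation}\label{eq:PQ}
\tfrac1n\log P(t)\pto\Phi^+,\qquad\tfrac1n\log Q(t)\pto\Phi^- .
\end{equation}

Put $p=(1-t)/2$. By \eqref{eq:ann},
\[
\Phi^+_\ann=\inf_{0<r<1}\{\alpha\log(1-p+pr)-\log r\},\qquad
\Phi^-_\ann=\inf_{0<r<1}\{\alpha\log(p+(1-p)r)-(\alpha-1)\log r\}.
\]
The first infimum is attained, with value $A<0$, when $t<t_c$, and the second when $t>t_c$. Otherwise they vanish.
By \eqref{eq:wendel}, $\E P(t)$ lies between $\PP[\mathrm{Bin}(m,p)\le n-1]$ and $\PP[\mathrm{Bin}(m,p)\le n]$. Therefore
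\begin{equation}\label{eq:EPQ}
\tfrac1n\log\E P(t)\to\Phi^+_\ann,\qquad\tfrac1n\log\E Q(t)\to\Phi^-_\ann .
\end{equation}
For both pairs of cones, $F_\kappa(h)<F_\kappa(-h)$ when $h>0$, so Lemma~\ref{lem:strict} applies. Since $P+Q=1$, we conclude that
\begin{equation}\label{eq:signs}
\Phi^+<A<0=\Phi^-\quad\text{for }t<t_c,\qquad\qquad\Phi^-<A<0=\Phi^+\quad\text{for }t>t_c .
\end{equation}
By continuity, all three vanish at $t_c$. The next identity brings in the topology.

\begin{lemma}[The Euler integral is a probability]\label{lem:euler}
Almost surely, $\cX_n(\beta)=P(t)+(-1)^{n-1}t^m$.
\end{lemma}
\begin{proof}
A point $x$ lies in $C_S$ exactly when $S$ omits the $E_W(x)$ rows that $x$ violates. So, as functions on the sphere,
\[
\sum_k t^k(\ind_{\cU_k}-\ind_{\cU_{k-1}})=t^{E_W}=\E_S\,\ind_{C_S}.
\]
The Euler characteristic extends to a linear functional on the span of the indicators of closed spherical polyhedra \cite{SW08}. Hence $\cX_n=\E_S\,\chi(C_S\cap\Sph^{n-1})$.
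If $S\neq\emptyset$ is feasible, it is strictly feasible, so $C_S$ is not a subspace and its Euler characteristic on the sphere is $1$. The empty set contributes $\chi(\Sph^{n-1})=1+(-1)^{n-1}$.
\end{proof}

\section{The full-RSB solution: the exact number of cones}\label{sec:rsb}

\subsection{From counting to ground states}

Once the constraints are softened, $\cZ_n$ is a sum over words $s$ of a maximum over $x\in\Sph^{n-1}$.
We turn the sum into a second maximum by adding random rewards to long blocks of letters. The two maxima then commute, and the result is the ground state of a perceptron whose potential acts on blocks of rows.

A \emph{potential} is a random continuous function $U:\R^b\to\R$ with $-C(1+|z|^2)\le U(z)\le0$, where $C$ is deterministic.
Write $\Psi_U(\gamma)=\E\,\cT_\gamma U(0)$ and $U^{[\kappa]}(h)=\sup_z\{U(z)-|z-h|^2/(2\kappa)\}$.
Let $\Gamma_\infty$ be the set of non-decreasing step functions from $[0,1]$ to $[0,\infty)$.

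\begin{proposition}[Ground state for block potentials]\label{prop:block}
Let $U_j$ be copies of a potential $U$, and $G_j$ standard Gaussian $b\times n$ matrices, all independent. Let $J/n\to\bar\alpha\in(0,\infty)$, and
$\mathrm{GS}_n=\frac1n\E\max_{x\in\Sph^{n-1}}\sum_{j\le J}U_j(G_jx)$. For every $\kappa>0$:
\begin{itemize}
\item[$(i)$] $\liminf\mathrm{GS}_n\ge\inf_{\gamma\in\Gamma_\infty}\{\bar\alpha\Psi_U(\gamma)+\cH(\gamma,\kappa)\}$.
\item[$(ii)$] If $U$ is bounded and Lipschitz, with deterministic constants, then $\limsup\mathrm{GS}_n\le\bar\alpha\Psi_{U^{[\kappa]}}(\gamma)+\cH(\gamma,\kappa)$ for every $\gamma\in\Gamma_\infty$.
\end{itemize}
\end{proposition}

This is proved in Appendix~\ref{app:block}. Both bounds persist if an integrable random constant is added to $U$.
The next three lemmas are proved in Appendix~\ref{app:lemmas}.

Fix an integer $B\ge2$, and put $\theta=1-1/B$ and $\varepsilon_B=\log(B|\cA|)$. The letter $\xi$ denotes independent centered Gumbel variables. They satisfy
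\begin{equation}\label{eq:gumbel}
\E\max_\sigma(c_\sigma+\xi_\sigma)=\log\sum_\sigma e^{c_\sigma},\qquad\E e^{\theta\xi}\le B .
\end{equation}

\begin{lemma}[Sums as maxima]\label{lem:gumbel}
For every function $H:(\cA^B)^J\to\R$,
\[
0\le\E\max_{\sigma_1,\dots,\sigma_J\in\cA^B}\Big\{H(\sigma_1,\dots,\sigma_J)+\sum_{j\le J}\xi_{j,\sigma_j}\Big\}-\log\sum_{\sigma_1,\dots,\sigma_J}e^{H(\sigma_1,\dots,\sigma_J)}\le J\varepsilon_B .
\]
\end{lemma}

Convexity of the cones enters twice. First, it lets us replace $\Gamma_\infty$ by $\Gamma$. Write $\phi_{K,\kappa}=-\dist(\cdot,K)^2/(2\kappa)$.

\begin{lemma}[Removing the steps above one]\label{lem:convex}
Let $\gamma\ge1$ be a step function on $[q_*,1]$, let $\kappa>0$, and put $\lambda(q)=\kappa+\int_q^1\gamma$. Define $\kappa'$ and $T$ by
\begin{equation}\label{eq:match}
\log\frac{\lambda(q_*)}{\kappa'}=\int_{q_*}^1\frac{\rd q}{\lambda(q)},\qquad\kappa'+T-q_*=\lambda(q_*).
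\end{equation}
Then every closed convex cone $K$ satisfies $\cT_\gamma\phi_{K,\kappa}(h)\ge\log\E\exp\phi_{K,\kappa'}(h+\sqrt{T-q_*}\,g)$.
\end{lemma}

Second, a convex cone that is almost met is exactly met after a few dimensions are added. The failure probability is small enough for a union bound over all words.

\begin{lemma}[Near misses]\label{lem:round}
Let $K\subseteq\R^N$ be a closed convex cone, and $V'\subset V$ a uniformly random pair of nested subspaces of dimensions $n'<n\le N$. For $\eta\in(0,1)$ and an absolute constant $C$,
\[
\PP\big[V'\text{ contains a unit vector within distance }\eta\text{ of }K,\ \text{and }V\cap K=\{0\}\big]\le C^N\eta^{(n-n'-2)/2}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Given non-positive functions $u_a$ on $\R^d$, define the soft count and the block potential
\[
Y=\log\sum_{s\in\cA^m}\pi_s\max_{x\in\Sph^{n-1}}\exp\sum_{\mu\le m}u_{s_\mu}(W_\mu x),\qquad
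U(z_1,\dots,z_B)=\max_{\sigma\in\cA^B}\Big\{\xi_\sigma+\log\pi_\sigma+\sum_{i\le B}u_{\sigma_i}(z_i)\Big\}.
\]
For the choices of $u_a$ below, $U$ is a potential after subtraction of $\max_\sigma(\xi_\sigma+\log\pi_\sigma)$.
If $m=BJ$, then Lemma~\ref{lem:gumbel} and an exchange of the two maxima give
\begin{equation}\label{eq:YGS}
0\le\mathrm{GS}_n-\tfrac1n\E Y\le\tfrac mn\,\varepsilon_B/B,\qquad\text{with }\bar\alpha=\alpha/B.
\end{equation}
Since $Y$ is non-increasing in $m$, we may round $m$ to a multiple of $B$ in whichever direction is needed.

\paragraph{The upper bound --}
Take $u_a=-L\min(1,\dist(\cdot,K_a))$, so that $\log\cZ_n\le Y$. Changing one $W_\mu$ changes $Y$ by at most $L$, so $(Y-\E Y)/n\pto0$.
Fix $\gamma\in\Gamma$ and $\kappa>0$, and let $F^L_\kappa=\log\sum_a\pi_a\exp u_a^{[\kappa]}$. We have
\[
U^{[\kappa]}(z)\le\log\sum_\sigma\pi_\sigma\exp\Big(\theta\xi_\sigma+\sum_iu^{[\kappa]}_{\sigma_i}(z_i)\Big)+\frac1B\max_\sigma\xi_\sigma .
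\]
By (T2), Jensen's inequality, \eqref{eq:gumbel} and additivity, $\Psi_{U^{[\kappa]}}(\gamma)\le B\,\cT_\gamma F^L_\kappa(0)+\varepsilon_B$.
Apply Proposition~\ref{prop:block}$(ii)$ and \eqref{eq:YGS}, and let $B\to\infty$:
\[
\limsup\tfrac1n\E Y\le\alpha\cT_\gamma F^L_\kappa(0)+\cH(\gamma,\kappa).
\]
As $L\to\infty$, $F_\kappa^L$ decreases to $F_\kappa$. So for every real $c>\Phi(\alpha)$, we have $\cZ_n\le e^{cn}$ w.h.p.
A non-zero value of $\cZ_n$ is at least $(\min_a\pi_a)^m$, which settles the case $\alpha>\alpha_c$.

\paragraph{The lower bound for the soft count --}
Now take $u_a=\phi_{K_a,\kappa}$. We claim that, for every $\kappa>0$,
\begin{equation}\label{eq:soft}
\liminf\tfrac1n\E Y\ge\Phi(\alpha).
\end{equation}
Let $\gamma\in\Gamma_\infty$. Split it into $\gamma_1\le1$ on $[0,q_*)$ and $\gamma_2\ge1$ on $[q_*,1]$; either part may be trivial.
Monotonicity lets us move the maximum over $\sigma$ outside $\cT_{\gamma_2}$. Convexity then lets us move $\E_\xi$ inside $\cT_{\gamma_1}$. With \eqref{eq:gumbel} and additivity, this gives
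\[
\Psi_U(\gamma)\ge B\,\cT_{\gamma_1}\Big[\log\sum_a\pi_a\exp\cT_{\gamma_2}\phi_{K_a,\kappa}\Big](0)\ge B\,\cT_{\gamma'}F_{\kappa'}(0).
\]
The last step is Lemma~\ref{lem:convex}, and $\gamma'$ equals $\gamma_1$ on $[0,q_*)$ and $1$ on $[q_*,T]$.
By \eqref{eq:match}, $\cH(\gamma,\kappa)=\frac12\int_0^T\rd q/(\kappa'+\int_q^T\gamma')$.
Since the $K_a$ are cones, the pair $\tilde\gamma(q)=\gamma'(Tq)$, $\tilde\kappa=\kappa'/T$ satisfies $\cT_{\tilde\gamma}F_{\tilde\kappa}(0)=\cT_{\gamma'}F_{\kappa'}(0)$. It also satisfies $\cH(\tilde\gamma,\tilde\kappa)=\cH(\gamma,\kappa)$ and $\tilde\gamma\in\Gamma$.
Hence $\frac\alpha B\Psi_U(\gamma)+\cH(\gamma,\kappa)\ge\Phi(\alpha)$.
Proposition~\ref{prop:block}$(i)$ and \eqref{eq:YGS} give \eqref{eq:soft} as $B\to\infty$.

The gradient of $Y$ in $W$ has norm at most $\|W\|_{\rm op}/\kappa$. By the Gaussian Poincar\'e inequality, $\operatorname{Var}Y=O(n)$, so \eqref{eq:soft} also holds in probability.

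\paragraph{Exact intersections --}
Let $\alpha<\alpha'<\alpha_c$. Let $W'$ consist of the first $n'=\lfloor m/\alpha'\rfloor$ columns of $W$, and let $V'$ be its range.
Since $n-n'$ is of order $n$, Lemma~\ref{lem:round} and a union bound give an $\eta>0$ with the following property. W.h.p., $V$ meets every $K_s$ that lies within distance $\eta$ of a unit vector of $V'$. Call these words good.

Since $d\alpha'>1$, there is $c>0$ such that w.h.p.\ $|W'x|\ge c\sqrt{n'}$ for all unit $x$.
The words that are not good therefore contribute at most $\exp(-c^2\eta^2n'/(2\kappa))$ to $e^Y$, computed for $W'$.
For small $\kappa$, this is negligible compared with the lower bound \eqref{eq:soft} at ratio $\alpha'$.
So for every $\varepsilon>0$, the good words have total weight at least $e^{n'(\Phi(\alpha')-\varepsilon)}$ w.h.p., and this bounds $\cZ_n$ from below.
The concave function $\Phi$ is continuous on $(0,\alpha_c)$, so letting $\alpha'\downarrow\alpha$ finishes the proof. \qed

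\begin{thebibliography}{MBAB20}\small
\bibitem[ALMT14]{ALMT14} D.~Amelunxen, M.~Lotz, M.~McCoy, J.~Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 2014.
\bibitem[ASS03]{ASS03} M.~Aizenman, R.~Sims, S.~Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B} 68, 2003.
\bibitem[CE67]{CE67} T.~Cover, B.~Efron. Geometrical probability and random points on a hypersphere. \emph{Ann. Math. Statist.} 38, 1967.
\bibitem[Cla93]{Cla93} K.~Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. \emph{Discrete Comput. Geom.} 10, 1993.
\bibitem[Clu22]{Clu22} C.~Clum. \emph{Topics in the mathematics of data science}. PhD thesis, Ohio State University, 2022.
\bibitem[CM26]{CM26} H.-B.~Chen, J.-C.~Mourrat. On Hamilton--Jacobi equations and perceptron models. arXiv:2611.20870.
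\bibitem[CS89]{CS89} K.~Clarkson, P.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem[DT10]{DT10} D.~Donoho, J.~Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. \emph{Discrete Comput. Geom.} 43, 2010.
\bibitem[EW96]{EW96} A.~Engel, M.~Weigt. Multifractal analysis of the coupling space of feedforward neural networks. \emph{Phys. Rev. E} 53, 1996.
\bibitem[GD88]{GD88} E.~Gardner, B.~Derrida. Optimal storage properties of neural network models. \emph{J. Phys. A} 21, 1988.
\bibitem[HJ12]{HJ12} T.~Hazan, T.~Jaakkola. On the partition function and random maximum a-posteriori perturbations. \emph{ICML}, 2012.
\bibitem[HS22]{HS22} D.~Hug, R.~Schneider. Threshold phenomena for random cones. \emph{Discrete Comput. Geom.} 67, 2022.
\bibitem[Kab26]{Kab26} Z.~Kabluchko. Random polyhedral cones I: distributional results via Gale duality. arXiv:2602.08581.
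\bibitem[KD26]{KD26} J.~Kent-Dobias. Stationary point complexity via minimal supersymmetry breaking. arXiv:2606.28298.
\bibitem[MBAB20]{MBAB20} A.~Maillard, G.~Ben Arous, G.~Biroli. Landscape complexity for the empirical risk of generalized linear models. \emph{MSML}, 2020.
\bibitem[MBB+23]{MBB23} A.~Maillard, A.~S.~Bandeira, D.~Belius, I.~Dokmani\'c, S.~Nakajima. Injectivity of ReLU networks: perspectives from statistical physics. arXiv:2302.14112.
\bibitem[MO94]{MO94} R.~Monasson, D.~O'Kane. Domains of solutions and replica symmetry breaking in multilayer neural networks. \emph{Europhys. Lett.} 27, 1994.
\bibitem[Mou21]{Mou21} J.-C.~Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.} 2, 2021.
\bibitem[MT14]{MT14} M.~McCoy, J.~Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} 51, 2014.
\bibitem[MW26]{MW26} B.~McKenna, Q.~Wu. A simple approach to the complexity of mean field Ising spin glasses. arXiv:2611.08374.
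\bibitem[Ope26]{Ope26} OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, September 2026.
\bibitem[Pal21]{Pal21} D.~Paleka. \emph{Injectivity of ReLU neural networks at initialization}. Master's thesis, ETH Z\"urich, 2021.
\bibitem[Pan13]{Pan13} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem[PKL+22]{PKL22} M.~Puthawala, K.~Kothari, M.~Lassas, I.~Dokmani\'c, M.~de Hoop. Globally injective ReLU networks. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem[Sub17]{Sub17} E.~Subag. The complexity of spherical $p$-spin models: a second moment approach. \emph{Ann. Probab.} 45, 2017.
\bibitem[SW08]{SW08} R.~Schneider, W.~Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.
\bibitem[Wen62]{Wen62} J.~Wendel. A problem in geometric probability. \emph{Math. Scand.} 11, 1962.
\bibitem[Xie26]{Xie26} X.~Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492.
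\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Lemmas~\ref{lem:gumbel}, \ref{lem:convex} and \ref{lem:round}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gumbel}]
Iterating \eqref{eq:gumbel} gives
$\log\sum e^H=\E_{\xi_1}\max_{\sigma_1}\cdots\E_{\xi_J}\max_{\sigma_J}\{H+\sum_j\xi_{j,\sigma_j}\}$.
Moving all the expectations to the front increases this quantity, which is the first inequality.
For the second, bound the maximum by
\[
\log\sum\exp\Big(H+\theta\sum_j\xi_{j,\sigma_j}\Big)+\frac1B\sum_j\max_\sigma\xi_{j,\sigma}.
\]
By Jensen's inequality and \eqref{eq:gumbel}, its mean is at most $\log\sum e^H+J\log B+J\log|\cA|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
For $\lambda,\ell>0$, put $k=\lambda e^{-\ell}$ and $v=\lambda-k$. Define $G(\lambda,\ell,h)=\log\E\exp\phi_{K,k}(X)$, where $X=h+\sqrt v\,g$.
The heat equation in $v$, and the fact that $G$ depends on $(\lambda,h)$ only through $h/\sqrt\lambda$, give
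\[
\partial_\lambda G+\lambda^{-1}\partial_\ell G=\tfrac12(\Delta G+|\nabla G|^2),\qquad\partial_\lambda G=-h\cdot\nabla G/(2\lambda).
\]
Let $\ell(q)=\int_q^1\rd q'/\lambda(q')$ and $f(q,h)=G(\lambda(q),\ell(q),h)$. Then
\begin{equation}\label{eq:subsol}
\partial_qf+\tfrac12(\Delta f+\gamma|\nabla f|^2)=\frac{\gamma-1}{2\lambda}\,\nabla G\cdot(h+\lambda\nabla G).
\end{equation}
Let $\E^*$ be the expectation tilted by $\exp\phi_{K,k}(X)$. Differentiating the integrand gives $k\nabla G=-\E^*\Pi_{K^\circ}X$. Differentiating the Gaussian density instead gives $v\nabla G=\E^*X-h$.
Since $X=\Pi_KX+\Pi_{K^\circ}X$, it follows that $h+\lambda\nabla G=\E^*\Pi_KX$ belongs to $K$, while $-\nabla G$ belongs to $K^\circ$.
So \eqref{eq:subsol} is non-negative.

On each interval where $\gamma$ equals a constant $c$, It\^o's formula shows that $e^{cf}$, evaluated along a Brownian motion, is a bounded submartingale.
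The function $f$ extends continuously to $q=1$, with value $\phi_{K,\kappa}$. Hence $f(q_*,\cdot)\le\cT_\gamma\phi_{K,\kappa}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
By enlarging $C$, we may assume $\eta\le1/36$. Insert a uniformly random hyperplane $V''$ of $V$ containing $V'$.
Suppose the event occurs, with unit vector $v\in V'$.
If a vector of $V\setminus V''$ belonged to $V''+K$, then $V\cap K$ would be non-trivial. So the convex cone $V''+K$ is not $\R^N$, and there is a unit vector $\lambda\in(V'')^\perp\cap K^\circ$.

Put $y=v+\lambda$, so that $|y|=\sqrt2$. The vectors $z=\Pi_Ky$ and $z^\circ=\Pi_{K^\circ}y$ are orthogonal and sum to $y$. Thus $z-v=\lambda-z^\circ$, and
\[
|z-v|^2=(z-v)\cdot(\lambda-z^\circ)=z\cdot\lambda+v\cdot z^\circ\le\dist(v,K)\,|z^\circ|\le\sqrt2\,\eta .
\]
So the single vector $y$ approximately determines both $v$ and $\lambda$.

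Fix a $\sqrt\eta$-net of the sphere of radius $\sqrt2$, with at most $(4/\sqrt\eta)^N$ points.
For the net point $y'$ nearest to $y$, the orthogonal vectors $\Pi_Ky'$ and $\Pi_{K^\circ}y'$ are within $3\sqrt\eta$ of $v$ and $\lambda$.
Normalizing them gives an orthonormal pair $(\hat v,\hat\lambda)$, determined by $y'$, with $\dist(\hat v,V')\le6\sqrt\eta$ and $\dist(\hat\lambda,(V'')^\perp)\le6\sqrt\eta$.

To bound the probability of this for a fixed $y'$, regard the subspaces as fixed and the pair as uniform.
In dimension at most $N$, the projection of a uniform unit vector on a given $j$-dimensional subspace has norm at most $\rho$ with probability at most $C^N\rho^j$.
Apply this to $\hat v$ and $(V')^\perp$, with $j=N-n'$. Then, given $\hat v$, apply it to $\hat\lambda$ and $V''\cap\hat v^\perp$, with $j\ge n-2$.
The probability is at most $C^N\eta^{(N-n'+n-2)/2}$, for a larger $C$. A union bound over the net concludes.
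\end{proof}

\subsection{Proof of Theorem~\ref{thm:euler}}

Singletons are feasible, so $P(t)\ge t^m+m(1-t)t^{m-1}$. By Lemma~\ref{lem:euler}, $\cX_n$ is positive and equals $P(t)(1+O(1/m))$. Part $(i)$ now follows from \eqref{eq:PQ}, \eqref{eq:EPQ} and \eqref{eq:signs}.

Let $k^\star=\min E_W$. Every feasible set omits at least $k^\star$ rows. Every set that omits the rows violated by a fixed minimizer is feasible. Hence $t^{k^\star}\le P(t)\le2^mt^{k^\star}$.
By \eqref{eq:PQ}, for every $\beta$, the ratio $k^\star/n$ lies asymptotically between $-\Phi^+/\beta$ and $(-\Phi^++\alpha\log2)/\beta$. This proves $(ii)$, and shows also that $-\Phi^+/\beta\to f^\star$ as $\beta\to\infty$.

For $(iii)$, note that the last expression in \eqref{eq:wendel} equals $\E\chi(C_S\cap\Sph^{n-1})$ for every $S$, including $S=\emptyset$. Averaging over $S$ gives $\E\cX_n$ as a polynomial in $t$. Since $\chi(\cU_k)$ is the coefficient of $t^k$ in $\cX_n/(1-t)$,
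\[
\E\chi(\cU_k)=\frac{2^{1-m}}{2\pi i}\oint\sum_{j=n-1,n-3,\dots}\binom mj(1-z)^{j-1}(1+z)^{m-j}\,\frac{\rd z}{z^{k+1}} .
\]
With $r=(1-t)/(1+t)$, we have $\mathsf e(t):=t\,\partial_tA=\frac12[\alpha-(\alpha-1)r-1/r]$.
This function increases from $0$ to $\alpha/2-\sqrt{\alpha-1}$ on $(0,t_\infty]$, where $t_\infty$ corresponds to $r=(\alpha-1)^{-1/2}$, and $\mathsf e'<0$ afterwards.
Let $t<t_\infty$ solve $\mathsf e(t)=e$. Integrate over the circle through the real saddle point of the term $j=n-1$ that converges to $t$.

On $|z|=t$ we have $|1-z|/|1+z|\ge r>1/(\alpha-1)$, so the terms decrease geometrically from $j=n-1$.
The sum is that term times a factor converging uniformly to $[1-(1+z)^2/((\alpha-1)(1-z))^2]^{-1}$, which is positive at $z=t$.
On the same circle, $\log|1-z|+(\alpha-1)\log|1+z|$ is a concave function of $\cos\arg z$. Its derivative at $1$ is $t\,\mathsf e'(t)>0$, so it has a unique non-degenerate maximum at $z=t$.
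The saddle point method gives $\E\chi(\cU_k)=\exp(n\sigma(e)+o(n))$, where $\sigma(e)=A-e\log t$. Moreover $\sigma'(e)=-\log t>0$.

The supremum defining $f_\ann$ is attained at some $\beta>\beta_c$, where $A+\beta f_\ann$ has a local minimum equal to zero.
At that point $\mathsf e(t)=f_\ann$ and $\mathsf e'(t)\ge0$, so $t\le t_\infty$. Extending $\sigma$ by continuity to the endpoint, we get $\sigma(f_\ann)=0$, which proves $(iii)$. \qed

\subsection{Proof of Theorem~\ref{thm:minima}}

Let $M$ be a feasible set that is maximal for inclusion. Every point of the connected set $C_M\cap\Sph^{n-1}$ violates exactly the rows outside $M$. Nearby points outside $C_M$ violate these rows and at least one more.
So this set is a local minimum of energy $m-|M|$.
Conversely, if $x$ belongs to a local minimum and satisfies exactly the rows in $S$, then that local minimum contains $C_S\cap\Sph^{n-1}$, so $S$ is maximal.
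We therefore study
\[
\cM(t)=\sum_{M\text{ maximal}}t^{m-|M|}.
\]
The next two lemmas compare $(1-t)^n\cM(t)$ with $\min\{P(t),Q(t)\}$.

\begin{lemma}\label{lem:minupper}
If $[m]$ is infeasible, then $(1-t)^{n+1}\cM(t)\le m^2\min\{P(t),Q(t)\}$.
\end{lemma}
\begin{proof}
For each maximal $M$, choose $\mu\notin M$ and $\nu\in M$. Since $W_\mu\cdot x>0$ on $C_M\setminus\{0\}$, the slice $C_M\cap\{W_\mu\cdot x=1\}$ is a non-empty polytope.
Let $x_M$ be a vertex minimizing $W_\nu\cdot x$ on it, and let $I\subset M$ be its $n-1$ tight rows. Strict feasibility gives $c:=-W_\nu\cdot x_M>0$.
The optimality condition reads
\[
W_\nu+cW_\mu+\sum_{i\in I}\lambda_iW_i=0,\qquad\lambda_i\ge0,
\]
and general position forces every $\lambda_i>0$.
So $I\cup\{\mu,\nu\}$ is infeasible, and $x_M$ is the unique minimizer of $W_\nu\cdot x$ on $C_I\cap\{W_\mu\cdot x=1\}$.

Consider the event $I\cup\{\nu\}\subseteq S\subseteq M$, which has probability $(1-t)^nt^{m-|M|}$.
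On it, $(S,\mu,\nu)$ determines $x_M$, and hence $M$. These events are thus disjoint for distinct $M$ with the same pair $(\mu,\nu)$.
They consist of feasible sets, which gives the bound by $P(t)$.
Adding $\mu$ maps them injectively to infeasible sets and multiplies probabilities by $(1-t)/t\ge1-t$. This gives the bound by $Q(t)$.
\end{proof}

\begin{lemma}\label{lem:minlower}
Fix $t\in(0,1)$ and $\delta,L>0$. If $t'<t$ is close enough to $t$, then for large $n$, with probability at least $1-e^{-Ln}$,
\[
e^{\delta n}(1-t)^n\cM(t)\ge\max\big\{\tfrac12P(t)-P(t'),\ \tfrac12Q(t')-Q(t)\big\}.
\]
\end{lemma}
\begin{proof}
Let $\varepsilon>0$ be small. Call a coordinate of a unit vector of $\R^m$ \emph{small} if its modulus is at most $\eta/\sqrt m$, and \emph{large} otherwise.
A vector with $k$ small coordinates is within $\eta$ of a coordinate subspace of codimension $k$. A random $k$-dimensional subspace almost surely meets this subspace only at $0$.
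So Lemma~\ref{lem:round} and a union bound give an $\eta>0$ such that, with probability at least $1-e^{-Ln}$:
\begin{itemize}
\item every unit vector of $V$ has at most $(1+\varepsilon)n$ small coordinates;
\item every unit vector of $V^\perp$ has at least $(1-\varepsilon)n$ large coordinates.
\end{itemize}
Fix such a $W$. For each maximal $M$, fix a unit vector $z_M\in WC_M$. For each feasible $S$, fix a maximal $M\supseteq S$ and put $z(S)=z_M$.
Call a feasible $S$ \emph{jammed} if it contains at least $(1-2\varepsilon)n$ small coordinates of $z(S)$. Summing over $M$ and over these coordinates gives
\[
\PP_S[S\text{ is jammed}]\le\cM(t)\binom{\lfloor(1+\varepsilon)n\rfloor}{\lceil(1-2\varepsilon)n\rceil}(1-t)^{(1-2\varepsilon)n}\le e^{\delta n}(1-t)^n\cM(t),
\]
if $\varepsilon$ is small enough in terms of $t$ and $\delta$.

Couple $S\subseteq S'$ coordinatewise, with omission probabilities $t$ and $t'$, and let $D=S'\setminus S$.
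Given either $S$ or $S'$, each row lies in $D$ with probability at most $\rho=(t-t')/\min(t,1-t)$.
Fix a certificate $\lambda(S')$ for each infeasible $S'$.
Let $\mathcal B$ be the event that $S$ is feasible and not jammed, while $S'$ is infeasible. On $\mathcal B$, the vectors $z=z(S)$ and $\lambda=\lambda(S')$ are orthogonal, so
\[
\sum_{\mu\in S}\lambda_\mu|z_\mu|=\sum_{\mu\in D}\lambda_\mu z_\mu\le\min\{|z_D|,|\lambda_D|\}.
\]
If $|D|\le\varepsilon n/2$, then at least $\varepsilon n/2$ rows of $S$ are large for both vectors, and the left side is at least $c_0=\varepsilon\eta^2n/(2m)$.

Given a feasible $S$, the mean of $|z_D|^2$ is at most $\rho$. Given an infeasible $S'$, the same holds for $|\lambda_D|^2$. In both cases the mean of $|D|$ is at most $\rho m$.
Choose $t'$ so that $\rho/c_0^2+2\rho m/(\varepsilon n)\le\frac12$. Markov's inequality then gives $\PP[\mathcal B]\le\frac12\min\{P(t),Q(t')\}$.
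The event that $S$ is feasible and $S'$ is not has probability $P(t)-P(t')=Q(t')-Q(t)$. Subtracting $\PP[\mathcal B]$ gives the required lower bound on the probability that $S$ is jammed.
\end{proof}

Put $\Lambda(\beta)=\Phi^++\Phi^--\log(1-t)$ and $\Lambda_\ann(\beta)=A-\log(1-t)$.
By \eqref{eq:signs} and concavity in $t$, $\Phi^+$ is strictly increasing on $(0,t_c)$ and $\Phi^-$ is strictly decreasing on $(t_c,1)$.
For $t\ne t_c$, the right side in Lemma~\ref{lem:minlower} is therefore at least $\frac14\min\{P(t),Q(t)\}$ w.h.p., by \eqref{eq:PQ}.
Since $[m]$ is infeasible w.h.p., the two lemmas give the first of the limits
\begin{equation}\label{eq:Lambda}
\tfrac1n\log\cM(e^{-\beta})\pto\Lambda(\beta),\qquad\tfrac1n\log\E\cM(e^{-\beta})\to\Lambda_\ann(\beta).
\end{equation}
For the second, take expectations in the lemmas with $L>|A|+1$, and use \eqref{eq:EPQ} in the same way.
On the event that $[m]$ is feasible we have $\cM=1$, and by \eqref{eq:wendel} this event has exponential rate $\alpha\mathsf h(1/\alpha)-\alpha\log2\le\Lambda_\ann$.
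Both limits extend to $\beta_c$ by monotonicity and continuity.

We pass to fixed energies by the G\"artner--Ellis argument. The bound $\mathcal N_n(e)\le e^{\beta en}\cM(e^{-\beta})$ gives the upper bound $\Sigma(e)$.
The function $\Lambda$ is convex, and it is differentiable by Lemma~\ref{lem:diff}. So the sum $\cM(e^{-\beta})$ concentrates on energies near $ne_\beta$, where $e_\beta=-\Lambda'(\beta)$.
Whenever $e_\beta<e$, this gives the lower bound $\Lambda(\beta)+\beta e_\beta=\Sigma(e_\beta)$.
The map $\beta\mapsto e_\beta$ is continuous and non-increasing, and it tends to $f^\star$ at infinity because $-\Lambda/\beta$ does.
The function $\Sigma$ is concave and non-decreasing, and it is constant beyond $\sup_\beta e_\beta$.
Hence, for $e>f^\star$, the supremum of these lower bounds is $\Sigma(e)$.
The same argument for $\Lambda_\ann$ gives $\Sigma_\ann$. The case $e<f^\star$ is Theorem~\ref{thm:euler}$(ii)$.

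The infimum of $\Lambda_\ann+\beta e$ is attained at $t=e/(\alpha-1-e)$, which equals $t_c$ only for $e=\alpha/2-1$. For every other $e$ in the stated range, \eqref{eq:signs} gives $\Sigma(e)<\Sigma_\ann(e)$.
At $\beta_c$, the differentiable convex functions $\Lambda\le\Lambda_\ann$ touch. So at $e=\alpha/2-1$ both transforms equal $\log(\alpha/2)+\beta_ce>0$.
Finally, $\Sigma\ge0$ on $(f^\star,\infty)$, because a global minimum is a local one. Being concave there, and positive for large $e$, it is positive throughout. \qed

\subsection{Proof of Corollary~\ref{cor:faces}}

For $(i)$, general position shows that $V$ meets a closed orthant non-trivially only if it meets its interior.
So $\cZ_n$ is the sum of $t^j(1-t)^{m-j}$ over the linear regions, where $j$ is the number of active neurons. The least value of $j$ is $\min E_W$.
Theorem~\ref{thm:main}, Lemma~\ref{lem:diff} and the G\"artner--Ellis argument above give the claim, with $e^{-\beta}=t/(1-t)$.

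For $(ii)$, a set $I$ of $k<n$ rows spans a face exactly when some non-zero $x\in C_{[m]}$ is orthogonal to these rows.
Thus $\cZ_n=\sum_{k<n}N_kt^k(1-t)^{m-k}$, and $\alpha<2\le\alpha_c$. W.h.p.\ $N_0$ and $N_{n-1}$ are positive, so the dominant value of $k/n$ covers $(0,1)$ as $t$ varies.
The G\"artner--Ellis argument gives the stated upper bound for each $k$, and the matching lower bound for windows of values of $k/n$.
The sets $I$ form a simplicial complex, so $N_k/\binom mk$ is non-increasing in $k$. Using a window just above $u$ transfers the lower bound to $N_k$.

By \eqref{eq:EPQ}, the same reasoning applies to $\E N_k$, with $\Phi_\ann$ in place of $\Phi$.
Here $\Phi_\ann=0$ for $t\le2/\alpha-1$, and these values of $t$ are optimal only for $u=\alpha t\le2-\alpha$.
For larger $t$, Lemma~\ref{lem:strict} gives $\Phi<\Phi_\ann$, which proves the strict inequality. \qed

\section{The ground state of perceptrons with block potentials}\label{app:block}

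We prove Proposition~\ref{prop:block} through two bounds on the free entropy
\[
p_n(U)=\frac1n\E\log\int\exp\sum_{j\le J}U_j(G_jx)\,\mu_n(\rd x).
\]
First, suppose $(J,n)=(Nk,Nl)$ for fixed integers $k,l$. Then for every potential $U$ and every $\kappa>0$,
\begin{equation}\label{eq:lower}
\liminf p_n(U)\ge\inf_{\zeta\in\Gamma}\{\bar\alpha\Psi_U(\zeta)+\cH(\zeta,\kappa)\}-\tfrac12\log(1+1/\kappa).
\end{equation}
Second, suppose $U$ is bounded and Lipschitz. Let $\zeta$ be the distribution function of a finitely supported law on $[0,1)$, with largest atom $\hat q$. Then
\begin{equation}\label{eq:upper}
\limsup p_n(U)\le\bar\alpha\Psi_U(\zeta)+\hat\cH(\zeta),\qquad
\hat\cH(\zeta)=\frac12\int_0^{\hat q}\frac{\rd q}{\int_q^1\zeta}+\frac12\log(1-\hat q).
\end{equation}

\subsection{The zero-temperature limit}

For $(i)$, use $\mathrm{GS}_n\ge p_n(\beta U)/\beta$, and apply \eqref{eq:lower} with $\kappa/\beta$ in place of $\kappa$.
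Since $\Psi_{\beta U}(\zeta)=\beta\Psi_U(\beta\zeta)$ and $\cH(\zeta,\kappa/\beta)=\beta\cH(\beta\zeta,\kappa)$, the limit $\beta\to\infty$ gives $(i)$ along $(Nk,Nl)$.
The expected maximum is non-increasing in $J$ and non-decreasing in $n$. So for a general sequence the bound holds with any rational $k/l>\bar\alpha$ in place of $\bar\alpha$.
The bound is a finite concave function of this ratio, hence continuous, and $(i)$ follows.

For $(ii)$, the map $x\mapsto\sum_jU_j(G_jx)$ has expected Lipschitz constant $O(n)$, and a cap of radius $1/\beta\le1$ has measure at least $(3\beta)^{-n}$.
Hence $\mathrm{GS}_n\le[p_n(\beta U)+C+\log(3\beta)]/\beta$.
For large $\beta$, apply \eqref{eq:upper} with $\hat q=1-\kappa/\beta$, and with $\zeta$ equal to $\gamma/\beta$ on $[0,\hat q)$ and to $1$ on $[\hat q,1]$.
As $\beta\to\infty$, we have $\hat\cH(\zeta)/\beta\to\cH(\gamma,\kappa)$. Laplace's method gives $\beta^{-1}\log\E_g e^{\beta U(h+\sqrt{\kappa/\beta}\,g)}\to U^{[\kappa]}(h)$, so $\Psi_{\beta U}(\zeta)/\beta\to\Psi_{U^{[\kappa]}}(\gamma)$ by bounded convergence.

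\subsection{The cavity computation}

We use two standard groups of results from \cite{Pan13}.

\paragraph{Cascades --}
Let $0=\zeta_{-1}<\zeta_0<\dots<\zeta_r=1$, and let $(v_\omega)_{\omega\in\mathbb N^r}$ be the Ruelle cascade with parameters $\zeta_0,\dots,\zeta_{r-1}$. Write $\omega|i$ for the prefix of length $i$, and $\omega\wedge\omega'$ for the length of the common prefix.
Let $X_\omega$ be a fixed function of independent marks at the nodes $\omega|1,\dots,\omega|r$, identically distributed at each level, with $\E e^{X_\omega}<\infty$.
Then $\E\log\sum_\omega v_\omega e^{X_\omega}$ is computed by applying $\zeta_{i-1}^{-1}\log\E\exp(\zeta_{i-1}\,\cdot)$ at levels $i=r,\dots,1$ (Theorem~2.9).
By the invariance of the cascade under tilting (Theorems~2.6 and 4.4), two samples from the tilted weights satisfy $\omega\wedge\omega'\ge i$ with averaged probability $1-\zeta_{i-1}$.
For the same reason, $\log\sum_\omega v_\omega e^{X_\omega}$ is a constant plus the difference of two variables distributed as the logarithm of the unnormalized total mass. Its variance is thus bounded in terms of the parameters alone.

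\paragraph{Ghirlanda--Guerra identities --}
Suppose a limit in law of overlap arrays $R_{ll'}=x^l\cdot x^{l'}$, $l\ne l'$, of replicas on unit spheres satisfies these identities. Then its entries are non-negative, and it is a limit in law of the overlap arrays of cascades with finitely many levels (Theorems~1.7 and 2.13--2.17).

\medskip\noindent
Let $N$ be large, $\vartheta=N^{3/8}$ and $\delta=N^{-1/8}$. For $J',n'\le CN$, consider the perturbed system
\[
Z=\sum_\omega v_\omega\int\exp\Big(\sum_{j\le J'}U_j(G_jx)+\sum_{i=0}^r\sqrt{n'\tau_i}\,\eta_{\omega|i}\cdot x+\vartheta\sum_{p\ge1}2^{-p}y_pg_p(x)\Big)\mu_{n'}(\rd x).
\]
The $\eta$'s are independent standard Gaussian vectors, and the $g_p$ are independent centered Gaussian polynomials with covariance $(x\cdot x')^p$. The parameters satisfy $0\le\tau_i\le C$ and $y\in[0,3]^{\mathbb N}$.
Write $\varphi=\E\log Z$, and $\langle\cdot\rangle$ for the Gibbs average. The function $\varphi$ is convex in each $y_p$, and
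\begin{equation}\label{eq:slope}
0\le\partial_{y_p}\varphi=\vartheta^24^{-p}y_p\,(1-\E\langle R_{12}^p\rangle)\le2\vartheta^24^{-p}y_p .
\end{equation}
In particular the perturbation changes $\varphi$ by $O(\vartheta^2)=o(N)$.

We also have $\operatorname{Var}\log Z=O(N)$. The cascade and its non-root marks contribute $O(1)$. The root field and the $g_p$ contribute $O(N)$, by the Poincar\'e inequality.
For the blocks we use the Efron--Stein inequality: adding block $j$ changes $\log Z$ by an amount between $\langle U_j(G_jx)\rangle$ and $0$, where the bracket omits that block, and this amount has second moment at most $\E U(g)^2$.
Define
\[
D=\frac1{\delta\vartheta^2}\sum_{p\ge1}2^{-p}\big[\varphi(y+\delta e_p)+\varphi(y-\delta e_p)-2\varphi(y)\big]\ge0 .
\]

\begin{lemma}\label{lem:cavity}
Take any sequence of such systems with $N\to\infty$, $y\in[1,2]^{\mathbb N}$ and $D\to0$.
Along a subsequence, there are distribution functions $\zeta_N$ of finitely supported laws on $[0,1]$ with the following properties.
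The laws $\zeta_N$, and the laws of $R_{12}$ under $\E\langle\cdot\rangle$, have the same weak limit.
For every potential $U'$ and Gaussian matrix $G$ independent of the system,
\[
\E\log\langle e^{U'(Gx)}\rangle-\Psi_{U'}(\zeta_N)\to0 .
\]
\end{lemma}
\begin{proof}
Fix $p$. Let $u=\delta\vartheta2^{-p}$ and $c=[\varphi(y+\delta e_p)-\varphi(y-\delta e_p)]/(2u)$.
Each of the two variables
\[
\log\langle e^{\pm u(g_p-c)}\rangle=\log Z(y\pm\delta e_p)-\log Z(y)\mp uc
\]
has mean at most $2^pD\delta\vartheta^2$ and variance $O(N)$. By Jensen's inequality,
\[
u\,\E\langle|g_p-c|\rangle\le\log2+2^pD\delta\vartheta^2+O(\sqrt N),\qquad\text{so}\qquad\E\langle|g_p-c|\rangle=o(\vartheta).
\]
For a bounded function $f$ of the overlaps of $k$ replicas, integration by parts gives
\[
\E\langle f\,g_p(x^1)\rangle=\vartheta2^{-p}y_p\,\E\Big\langle f\Big(\sum_{l\le k}R_{1l}^p-kR_{1,k+1}^p\Big)\Big\rangle .
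\]
Comparing with the case $f=1$ yields the Ghirlanda--Guerra identities for every subsequential limit of the overlap array. Fix such a limit, and choose cascades whose arrays converge to it. Let $\zeta_N$ be their overlap distributions.

If $U'$ is bounded, approximate the logarithm uniformly by polynomials. Each moment $\E\langle e^{U'(Gx)}\rangle^k$ is the mean of a bounded continuous function of the overlaps of $k$ replicas.
So $\E\log\langle e^{U'(Gx)}\rangle$ has the same limit as the corresponding quantity for the cascades, where each replica carries independent noise completing the variance to one. That quantity is $\Psi_{U'}(\zeta_N)$.
For general $U'$, replacing $U'$ by $\max(U',-L)$ changes either quantity by at most $\E\log(1+e^{-L-U'(g)})$, by Jensen's inequality. This tends to zero as $L\to\infty$.
\end{proof}

The lemma applies to arbitrary sequences, so the estimates that we deduce from it hold uniformly in $J'$, $n'$ and the parameters.

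\subsection{Proof of the lower bound (\ref{eq:lower})}

Take $r=0$ and $\tau_0=0$, and write $\varphi(J',n')$ at a common $y$. We first show that removing $l$ dimensions acts like adding a quadratic potential.

Let $G$ be an independent Gaussian $l\times n'$ matrix. Let $Z_G$ be the partition function with $\mu_{n'}$ replaced by the uniform law on $\Sph^{n'-1}\cap\ker G$. By rotation invariance, $\E\log Z_G=\varphi(J',n'-l)$.
Let $\mathsf p_\varepsilon$ be the density of $\mathcal N(0,\varepsilon I_l)$. The integrand of $Z$ is continuous, so
\[
\lim_{\varepsilon\to0}\langle\mathsf p_\varepsilon(Gx)\rangle=c(G)\frac{Z_G}Z,\qquad
c(G)=\frac{|\Sph^{n'-l-1}|}{|\Sph^{n'-1}|}\det(GG^\top)^{-1/2},
\]
where $|\cdot|$ denotes surface area. As $n'\to\infty$, $\E\log c(G)\to-\frac l2\log(2\pi)$.
Write $G=\sqrt{1-\sigma}\,G'+\sqrt\sigma\,G''$, with independent Gaussian matrices and $\sigma=\kappa/(1+\kappa)$. Fatou's lemma gives
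\[
\E_{G''}[c(G)Z_G/Z]\le(2\pi\sigma)^{-l/2}\langle e^{-|G'x|^2/(2\kappa)}\rangle .
\]
Jensen's inequality then yields
\[
\varphi(J',n')-\varphi(J',n'-l)\ge-\E\log\langle e^{-|G'x|^2/(2\kappa)}\rangle-\tfrac l2\log(1+1/\kappa)-o(1).
\]
With the same Gibbs measure,
\[
\varphi(J'+k,n')-\varphi(J',n')=\E\log\Big\langle\exp\sum_{j=J'+1}^{J'+k}U_j(G_jx)\Big\rangle\ge k\,\E U(g).
\]
Add these two relations at $(J',n')=(ik,il)$, for $\sqrt N\le i\le N$. The increment $\varphi((i+1)k,il)-\varphi(ik,(i-1)l)$ is always bounded below by a constant.
If $D\le\sqrt\delta$ for the system $(ik,il)$, then Lemma~\ref{lem:cavity}, (T1) and (T3) bound it below by $l$ times the right side of \eqref{eq:lower}, minus $o(1)$.

Draw $y$ uniformly from $[1,2]^{\mathbb N}$. Integrating the second differences in $y_p$ and using \eqref{eq:slope} gives $\E_yD\le6\delta$.
So for each $i$, the event $D>\sqrt\delta$ has probability at most $6\sqrt\delta$.
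Average over $y$ and sum over $i$. The sum telescopes. Its initial value is at least $-O(\sqrt N)$, and its final value is at most $np_n(U)+o(N)$, because $U\le0$. This proves \eqref{eq:lower}. \qed

\subsection{Proof of the upper bound (\ref{eq:upper})}

Let $q_0<\dots<q_r=\hat q$ be the atoms of $\zeta$. Put $\zeta_i=\zeta(q_i)$, $\lambda_i=\int_{q_i}^1\zeta$ and $c_i=\sum_{j\ge i}(\zeta_j-\zeta_{j-1})q_j$. Then
\begin{equation}\label{eq:ci}
1-c_i=\lambda_i+\zeta_{i-1}q_i>\zeta_{i-1}.
\end{equation}
Take $N=n'=n$ and the cascade with these parameters. Define
\[
\bar\varphi(J')=\max_{\tau_i\ge n^{-1/2},\ y\in[0,3]^{\mathbb N}}\Big\{\varphi(J';\tau,y)-\frac n2\sum_{i=0}^r(1-c_i)\tau_i-2\vartheta^2\sum_p4^{-p}(y_p-1)^2\Big\}.
\]
Bounding $\eta\cdot x$ by $|\eta|$ in the cascade recursion gives $\varphi\le O(n)+n\sum_i(\frac12\zeta_{i-1}\tau_i+\sqrt{\tau_i})$.
By \eqref{eq:ci}, maximizers exist and have $\tau_i\le C$, uniformly in $J'\le J$. By \eqref{eq:slope}, they have $y\in[1,2]^{\mathbb N}$.
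Centered Gaussian fields can only increase $\varphi$, so $np_n(U)\le\bar\varphi(J)+O(\sqrt n)$.
It is thus enough to show that
\begin{equation}\label{eq:twosteps}
\bar\varphi(J'+1)-\bar\varphi(J')\le\Psi_U(\zeta)+o(1)\quad\text{uniformly in }J'<J,\qquad\bar\varphi(0)\le n\hat\cH(\zeta)+o(n).
\end{equation}

\paragraph{Monotonicity of $\Psi_U$ --}
If $U$ is $L$-Lipschitz and $\zeta'\in\Gamma$, then
\begin{equation}\label{eq:mono}
\Psi_U(\zeta')-\Psi_U(\zeta)\le\frac{L^2}2\sup_{0\le u\le1}\int_u^1(\zeta'-\zeta).
\end{equation}
To see this, we may take $U$ deterministic and smooth. Let $f$ solve the Parisi equation for $\zeta^\rho=\zeta+\rho(\zeta'-\zeta)$, and let $\mathcal L=\partial_q+\frac12\Delta+\zeta^\rho\nabla f\cdot\nabla$.
Differentiating the equation gives $\mathcal L\,\partial_\rho f=-\frac12(\zeta'-\zeta)|\nabla f|^2$ and $\mathcal L\nabla f=0$.
Let $X$ be the associated diffusion started at $0$. Then $\partial_\rho f(0,0)=\frac12\int_0^1(\zeta'-\zeta)(q)\,w(q)\,\rd q$, where $w(q)=\E|\nabla f(q,X_q)|^2$.
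Since $\nabla f(q,X_q)$ is a martingale bounded by $L$, the function $w$ is non-decreasing with values in $[0,L^2]$. It is therefore a mixture of the functions $\ind_{[u,1]}$, with total mass at most $L^2$. This gives \eqref{eq:mono}.

\paragraph{Adding a block --}
Let $(\tau,y)$ be a maximizer for $J'+1$ blocks, and let $\langle\cdot\rangle$ refer to $J'$ blocks at these parameters. Then
\[
\bar\varphi(J'+1)-\bar\varphi(J')\le\E\log\langle e^{U(Gx)}\rangle .
\]
Since $U$ is bounded, $(\tau,y)$ is within $O(1)$ of the maximum for $J'$ blocks. Comparing it with $y\pm\delta e_p$ gives $D=O(\delta+1/(\delta\vartheta^2))=o(1)$.
Next, $\varphi$ is convex in $\sqrt{\tau_i}$, and
\[
\partial_{\tau_i}\varphi=\tfrac n2\big(1-\E\langle R_{12}\ind\{\omega^1\wedge\omega^2\ge i\}\rangle\big).
\]
Comparing with the point where $\sqrt{\tau_i}$ is increased by $n^{-1/2}$ therefore gives
\[
\E\langle R_{12}\ind\{\omega^1\wedge\omega^2\ge i\}\rangle\ge c_i-O\big((n\tau_i)^{-1/2}\big)=c_i-o(1).
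\]
For $u\in[0,\hat q)$, let $i$ be the first index with $q_i>u$. Then
\[
\E\langle(R_{12}-u)_+\rangle\ge c_i-u(1-\zeta_{i-1})-o(1)=\int_u^1(1-\zeta)-o(1).
\]
For $u\ge\hat q$ the last integral vanishes and the bound is trivial.
So the functions $\zeta_N$ of Lemma~\ref{lem:cavity} satisfy $\sup_u\int_u^1(\zeta_N-\zeta)\to0$. That lemma and \eqref{eq:mono} prove the first part of \eqref{eq:twosteps}.

\paragraph{The system without blocks --}
Remove the $g_p$, at a cost $o(n)$.
For $b\ge1$, compare the sphere with the law $\mathcal N(0,I_n/b)$. Spherical averages of $e^{h\cdot x}$ increase with the radius, so
\[
\int e^{\sqrt n\,h\cdot x}\mu_n(\rd x)\le\frac{e^{|h|^2/(2b)}}{\PP[|g|^2\ge bn]}=\exp\Big(\frac{|h|^2}{2b}+\frac n2(b-1-\log b)+o(n)\Big),
\]
uniformly for bounded $b$.
Set $b_i=1/\lambda_0+\sum_{j=1}^i\zeta_{j-1}\tau_j\ge1$, and use this bound with $b=b_r$. The cascade recursion now consists of Gaussian integrals, and gives
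\begin{align*}
\frac2n\varphi&\le b_r-1-\log b_r+\frac{\tau_0}{b_0}+\sum_{i=1}^r\frac1{\zeta_{i-1}}\log\frac{b_i}{b_{i-1}}+o(1)\\
&=b_r-1+\lambda_0\tau_0+\frac{\log\lambda_0}{\zeta_0}+\sum_{i=1}^ra_i\log b_i+o(1),\qquad a_i=\frac1{\zeta_{i-1}}-\frac1{\zeta_i}>0 .
\end{align*}
Bound $\log b_i$ by $\lambda_ib_i-1-\log\lambda_i$, which makes the right side affine in $\tau$. Summation by parts gives
\[
1+\sum_{i\ge j}a_i\lambda_i=q_j+\frac{\lambda_j}{\zeta_{j-1}}=q_{j-1}+\frac{\lambda_{j-1}}{\zeta_{j-1}},\qquad1\le j\le r .
\]
So by \eqref{eq:ci}, the coefficient of each $\tau_j$ is $1-c_j$. The constant term is
\[
\frac{q_0}{\lambda_0}+\sum_{i=1}^r\frac1{\zeta_{i-1}}\log\frac{\lambda_{i-1}}{\lambda_i}+\log\lambda_r=2\hat\cH(\zeta).
\]
This proves the second part of \eqref{eq:twosteps}, and completes the proof of Proposition~\ref{prop:block}. \qed

\end{document}
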